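# The sparsity limit of generic transversality in crystallographic phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bendory and Edidin conjectured that a generic change of Fourier phases maps no nonzero $K$-sparse real signal of length $N$ to a $K$-sparse signal, as long as $K<N/2$. We study how far this property extends. Consider a periodic grid with $N$ points and $e$ sides of even length. Assume that the grid has dimension at most two, or that $e\ge2$, or that $N$ is a prime power. We prove that the property then holds if and only if $K<N/2^{\max(1,e)}$. In one dimension this confirms the conjecture. On a three-dimensional grid with even sides, however, the limit is $N/8$. For the remaining grids, we prove that the property holds for $K<N/3$ and fails for $K\ge N/2$. The lower bounds come from a dimension count and from Cauchy-type matrices built on the torsion points of elliptic curves and Lubin–Tate formal groups.

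## 1. Introduction

### 1.1. Problem formulation

Let $A=\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_M}$ be a periodic grid, that is, a finite abelian group, with $N$ points. In crystallographic phase retrieval, one observes the Fourier magnitude $|\hat x|$ of a signal $x\in\mathbb R^A$ and knows that $x$ has at most $K$ nonzero entries.

The real signals with the same Fourier magnitude as $x$ form an orbit $G\cdot x$. Here $G$ is the group of orthogonal matrices that commute with translations. Its elements act by
$$
\widehat{gx}(\chi)=g(\chi)\hat x(\chi),\qquad |g(\chi)|=1,\qquad g(\bar\chi)=\overline{g(\chi)},
$$
where $\chi$ ranges over the characters of $A$. Sparsity is a useful prior only if most elements of $G$ destroy it.

For $S\subseteq A$, let $L_S$ be the space of signals supported in $S$. We call a pair $(S,T)$ *generically transverse* if
$$
gL_S\cap L_T=\{0\}\tag{1.1}
$$
for generic $g\in G$. By this we mean for all $g$ outside a real algebraic subset that contains no connected component of $G$. We say that *generic transversality holds at sparsity $K$* if every pair with $|S|=|T|=K$ is generically transverse.

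Bendory and Edidin conjectured that generic transversality holds on $\mathbb Z_N$ whenever $K<N/2$ [4, Conjecture 5.4]. This is the technical form of the second of their two main conjectures. Our objective is to find the largest admissible sparsity, in one and in several dimensions. To this end, we study
$$
\mu(A)=\min\{|S|+|T| : (S,T)\text{ is not generically transverse}\}.
$$
Equivalently, $\mu(A)$ is the largest integer such that a generic $g$ obeys the uncertainty principle
$$
|\operatorname{supp}x|+|\operatorname{supp}gx|\ge\mu(A)\qquad\text{for all }x\ne0 .
$$

### 1.2. X-ray crystallography

The electron density of a crystal is real and periodic in three directions. After discretization, the case of physical interest is therefore $M=3$. On a side of even length, the highest frequency coincides with its negative. The corresponding Fourier coefficient is real, and its phase is merely a sign. The number of such frequencies doubles with each even side, and this number is what lowers the sparsity limit.

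### 1.3. Notation

Signals are real, except in Appendix A, and $1\le K\le N$. We write $\hat x(\chi)=\sum_a x[a]\overline{\chi(a)}$ and
$$
r=|\{a\in A:2a=0\}|=[A:2A].
$$
Thus $r$ is the number of real characters, and $r=2^e$ if the grid has $e$ even sides. The group $G$ is isomorphic to $\{\pm1\}^r\times(S^1)^{(N-r)/2}$, and $G^0$ denotes its identity component. Translation by $c$ is denoted by $\tau_c$.

A set $\Omega$ of characters is *symmetric* if it is closed under conjugation. In that case, $E_\Omega$ is the space of signals whose Fourier transform is supported in $\Omega$. The submatrix of $B$ with rows $P$ and columns $Q$ is $B[P,Q]$.

## 2. Contribution and perspective

Our main result is the following.

**Theorem 2.1.** *Suppose that $A$ satisfies at least one of these conditions:*

- *(a) $A$ is generated by two elements;*
- *(b) $r\ge4$;*
- *(c) $N$ is a prime power.*

*Then*
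$$
\mu(A)=\begin{cases}N+1,&N\text{ odd},\\ 2N/r,&N\text{ even}.\end{cases}\tag{2.1}
$$
*Moreover, generic transversality holds at sparsity $K$ if and only if $K<N/\max(2,r)$.*

For the grids $\mathbb Z_n^M$ considered in [4], the theorem reads as follows.

| Grid | Generic transversality holds exactly when |
|---|---|
| $M=1$, any $n$ | $K/N<1/2$ |
| $M=2$, $n$ odd | $K/N<1/2$ |
| any $M$, $n$ an odd prime power | $K/N<1/2$ |
| any $M$, $n$ even | $K/N<2^{-M}$ |

The first row, together with Appendix A, proves [4, Conjecture 5.4] and shows that its range cannot be enlarged. It was expected in [4] that the theory would extend directly to higher dimensions. By the last row, the density $1/2$ does not.

For arbitrary grids, we have the following bounds.

**Theorem 2.2.** *For every $A$, the right-hand side of (2.1) is an upper bound on $\mu(A)$, and generic transversality fails for $K\ge N/\max(2,r)$. If $r\le2$, then $\mu(A)\ge 2N/3$. If $A$ has odd exponent $n$, then also*
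$$
\mu(A)>(1-3\sqrt\eta)\,N,\qquad\text{where}\quad \eta=\sum_{d\mid n,\ d>1}\frac1d .\tag{2.2}
$$

The bound (2.2) does not depend on the dimension. It shows, for instance, that the limiting density tends to $1/2$ when $n$ has a bounded number of prime factors and the smallest of them grows.

The second conjecture of [4] also has a descriptive form, which concerns one signal at a time: the $K$-sparse signals should have measure zero in $G\cdot x$ [4, Conjecture 2.2]. This weaker statement can be settled on every grid, with a bound on the dimension.

**Theorem 2.3.** *The $K$-sparse signals have invariant measure zero in $G\cdot x$ for every nonzero $K$-sparse $x$ if and only if $K<N/r$. For every $x$ and $K$, they form a set of dimension at most*
$$
\frac{K\,|\operatorname{supp}\hat x|}{2N}\le\frac K2 .
$$
*Dimension $\lfloor K/2\rfloor$ is attained whenever $K$ is an odd divisor of $N$.*

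We note three limitations of these results.

- **Remaining grids.** We do not determine $\mu(A)$ when all of (a)–(c) fail. The smallest such grid of the form $\mathbb Z_n^M$ is $\mathbb Z_{15}^3$.
- **Uniqueness.** Transversality concerns generic phases and all signals. It is a different question from uniqueness for generic signals, the first conjecture of [4], which we do not address.
- **Stability.** Condition (1.1) does not bound the angle between the two subspaces. Appendix B shows that on $\mathbb Z_N$, at any fixed density, no choice of $g$ keeps all these angles bounded below as $N\to\infty$.

## 3. Prior art

In [4], the transversality conjecture was checked by computer for $2\le K\le7$, with $N=2K+1$ for real signals and $N=2K$ for complex signals. Edidin and Suresh [7] proved uniqueness results up to density $1/2$ for signals that are sparse in a generic basis. A transversality theorem for semialgebraic priors in general position appears in [3]. Both works move the prior by a generic linear or orthogonal transformation, so they do not apply to coordinate subspaces. The papers [2, 9, 15] study local questions near a given signal, and [2] uses the word transversality in that local sense.

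The closest earlier work comes from frame theory. Oussa and Sheehan [14] proved that, for odd $N$, any $N$ vectors in the dihedral orbit of a generic vector of length $N$ are linearly independent. As we explain in Section 5.4, this is equivalent to Theorem 2.1 for cyclic groups of odd order, and that case should be credited to them. Their proof uses Vandermonde minors of the cyclic Fourier matrix, as does the extension in [13]. This tool is unavailable for non-cyclic groups. Indeed, the analogous statement for Gabor frames fails for every non-cyclic abelian group [12].

The complex case follows from a lemma in Arsovski's proof of Snevily's conjecture [1]. That argument needs each variable to appear at most once in every row of a matrix. This is no longer so for real signals, because the phases at $\chi$ and $\bar\chi$ are coupled.

Among our tools, Lemma 4.1 is the standard trace form of the Donoho–Stark inequality [6]. Proposition 5.2 rests on the classical argument behind Frobenius's elliptic Cauchy determinant [8]. The formal groups of Section 5.3 were constructed by Lubin and Tate [11].

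## 4. Transversality for generic phases

### 4.1. Preliminaries

Condition (1.1) says that $g[A\setminus T,S]$ has rank $|S|$. The minors of this matrix are polynomials in $g$, and each component of $G$ is a connected analytic manifold. Hence, on each component, (1.1) holds either generically or nowhere. As observed in [4], it therefore suffices to find one good element in each component.

We use two standard properties of semialgebraic sets [5, Chapters 2 and 9]. First, a set of dimension $d$ contains a smooth submanifold of dimension $d$. Second, if all nonempty fibers of a continuous semialgebraic map $f$ on $X$ have dimension between $a$ and $b$, then $a\le\dim X-\dim f(X)\le b$.

**Lemma 4.1.** *If $\Omega$ is symmetric, then $\dim(L_S\cap E_\Omega)\le|S||\Omega|/N$.*

*Proof.* Let $\Pi_S$ and $\Pi_\Omega$ be the orthogonal projections onto $L_S$ and $E_\Omega$. Every diagonal entry of $\Pi_\Omega$ equals $|\Omega|/N$. Thus the positive semidefinite matrix $\Pi_S\Pi_\Omega\Pi_S$ has trace $|S||\Omega|/N$. It acts as the identity on $L_S\cap E_\Omega$. ∎

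**Lemma 4.2.** *For every subspace $V\subseteq\mathbb R^A$ and every signal $x$, we have $\dim(V\cap G\cdot x)\le\frac12\dim V$.*

*Proof.* Let $\chi_1,\dots,\chi_m$ represent the conjugate pairs of non-real characters in $\operatorname{supp}\hat x$. The angles $\arg\hat y(\chi_j)$ are local coordinates on the orbit $G\cdot x$.

Suppose that $V\cap G\cdot x$ contains a smooth submanifold of dimension $d$. Near any point of it, some $d$ of these angles, say the first $d$, are coordinates on the submanifold. The image of the real-linear map
$$
V\to\mathbb C^d,\qquad y\mapsto(\hat y(\chi_1),\dots,\hat y(\chi_d)),
$$
then contains a product of $d$ circular arcs. Such a product spans $\mathbb C^d$ over $\mathbb R$, because the chords of each arc span its copy of $\mathbb C$. Hence $\dim V\ge2d$. ∎

### 4.2. Impossibility results

We begin with the two constructions that give the upper bounds.

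**Proposition 4.3.** *If $S$ and $T$ contain $2A$, then (1.1) fails for every $g\in G^0$.*

*Proof.* The Fourier transform of the indicator $1_{2A}$ is supported on the real characters. There, every $g\in G^0$ has multiplier $1$. Hence $g1_{2A}=1_{2A}$. ∎

**Proposition 4.4.** *If $|S|>(N-r)/2$, then $gL_S\cap L_{-S}\ne\{0\}$ for every $g\in G^0$.*

*Proof.* Let $R$ be the reflection $(Rx)[a]=x[-a]$. Since $RgR=g^{-1}$, the matrix $Rg$ is an involution. Its trace is an integer that depends continuously on $g$, so on $G^0$ it equals $\operatorname{tr}R=r$. The fixed space of $Rg$ therefore has dimension $(N+r)/2$, and it contains a nonzero $x\in L_S$. Then $gx=Rx\in L_{-S}$. ∎

If $N$ is even, Proposition 4.3 gives $\mu(A)\le2N/r$ and failure at every $K\ge N/r$. If $N$ is odd, Proposition 4.4 gives $\mu(A)\le N+1$ and failure at every $K\ge N/2$. This proves the first assertion of Theorem 2.2.

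**Example 4.5.** A numerical rank deficiency is reported in [4, Section 5.2] for the subsets $S=\{0,1,2,3\}$ and $T=\{0,1,2,7\}$ of $\mathbb Z_8$. Here $T=2-S$ and $\tau_2\in G^0$. Proposition 4.4 thus shows that the deficiency occurs on all of $G^0$.

Both constructions use the identity component. With three even sides, no other component restores the density $1/2$.

**Proposition 4.6.** *If $r\ge8$, then every $g\in G$ maps some nonzero $N/4$-sparse signal to an $N/4$-sparse signal.*

*Proof.* View the real characters as a vector space over $\mathbb F_2$, and partition it into $r/2\ge4$ parallel lines. The product of the two values of $g$ on a line is $\pm1$, so two lines have the same product. Their union is a coset $\chi_0\Sigma$ of a subgroup $\Sigma$ of order four, on which the values of $g$ multiply to $1$.

A sign function on $\mathbb F_2^2$ with this property is a character up to sign. Hence there is $c\in A$ such that $g(\chi_0\psi)=g(\chi_0)\psi(c)$ for all $\psi\in\Sigma$. The signal $x=\chi_0\sum_{\psi\in\Sigma}\psi$ is supported on a subgroup of index four. Its image $gx=g(\chi_0)\chi_0\sum_{\psi\in\Sigma}\psi(c)\psi$ is supported on a coset of that subgroup. ∎

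### 4.3. A lower bound for every grid

If (1.1) fails on a whole component, there must be many pairs of sparse signals with equal Fourier magnitudes. We count these pairs after fixing their Fourier support.

**Proposition 4.7.** *If $r\ge4$, then $\mu(A)\ge2N/r$. If $r\le2$, then $\mu(A)\ge2N/3$.*

*Proof.* Suppose that (1.1) fails on a component $C$ of $G$. For each nonempty symmetric $\Omega$, let $C_\Omega$ be the set of $g\in C$ for which some $x\in L_S$ satisfies $gx\in L_T$ and $\operatorname{supp}\hat x=\Omega$. These finitely many semialgebraic sets cover $C$, so one of them has nonempty interior. Fix such an $\Omega$, and let $\chi_1,\dots,\chi_m$ represent its non-real conjugate pairs.

Put $U=L_S\cap E_\Omega$ and $V=L_T\cap E_\Omega$, with dimensions $u$ and $v$. Since $|\Omega|\le2m+r$, Lemma 4.1 gives
$$
\frac{|S|+|T|}{N}\ge\frac{u+v}{2m+r}.\tag{4.1}
$$
Consider the incidence set
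$$
I=\{(x,y)\in U\times V:\ \operatorname{supp}\hat x=\Omega,\ |\hat x|=|\hat y|\},
$$
and map it to $(S^1)^m$ by the ratios $\hat y(\chi_j)/\hat x(\chi_j)$. The image contains the projection of $C_\Omega$, so it has dimension $m$. Every nonempty fiber is invariant under scaling, so it has dimension at least one. Thus $\dim I\ge m+1$.

On the other hand, the fiber of $I\to U$ over $x$ is contained in $V\cap G\cdot x$. Lemma 4.2 gives $\dim I\le u+v/2$. By symmetry, $\dim I\le v+u/2$. Averaging the two bounds, we obtain
$$
u+v\ge\tfrac43(m+1).\tag{4.2}
$$

If $r\le2$, then (4.1) and (4.2) give $(|S|+|T|)/N\ge2/3$.

If $r\ge4$, we use the fact that $u+v$ is an integer, so that (4.2) implies $u+v\ge m+2$. Then
$$
\frac{|S|+|T|}{N}\ge\frac{m+2}{2m+r}\ge\frac2r,
$$
where the last inequality is equivalent to $m(r-4)\ge0$. ∎

### 4.4. Sparse signals with a given Fourier magnitude

*Proof of Theorem 2.3.* Let $x\ne0$ be $K$-sparse with $K<N/r$. A signal whose Fourier transform is supported on real characters is constant on the cosets of $2A$, which have $N/r$ points. Hence $\hat x(\chi)\ne0$ for some non-real $\chi$.

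The contribution of $\chi$ and $\bar\chi$ to $(gx)[a]$ is $\frac2N\operatorname{Re}\big(g(\chi)\hat x(\chi)\chi(a)\big)$. Thus, for each $a$, the analytic function $g\mapsto(gx)[a]$ is nonconstant on every component of $G$. It follows that almost every point of $G\cdot x$ has $N>K$ nonzero entries. Conversely, if $K\ge N/r$, then $1_{2A}$ is $K$-sparse and has a finite orbit, in which it has positive measure.

For the dimension bound, let $\Omega=\operatorname{supp}\hat x$. The $K$-sparse points of $G\cdot x$ lie in the finitely many spaces $L_T\cap E_\Omega$ with $|T|=K$, so Lemmas 4.1 and 4.2 apply.

Finally, let $H$ be a subgroup of odd order $K$. The signals on $H$ whose Fourier magnitude is identically $1$ form a set of dimension $(K-1)/2$. Extended by zero to $A$, they all have the same Fourier magnitude as the unit impulse. ∎

## 5. Group-theoretic considerations

For $r\le2$, the dimension count does not reach the upper bound. We instead construct good elements of $G$ near the identity. The Lie algebra of $G$ consists of the matrices $(h(a-b))_{a,b\in A}$, where $h$ is an odd real function. We write $h[P,Q]$ for their submatrices.

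### 5.1. Reduction to odd functions

**Lemma 5.1.** *Let $P=A\setminus(S\cup T)$ and $Q=S\cap T$. Suppose that $h[P,Q]$ has rank $|Q|$ for some odd function $h$ from $A$ to a field of characteristic zero. Then (1.1) holds for generic $g\in G^0$.*

*Proof.* An odd function is specified by one free value for each pair $\{a,-a\}$ with $2a\ne0$. The minors of $h[P,Q]$ are integer polynomials in these values. By assumption, some minor of order $|Q|$ is a nonzero polynomial. We may therefore take $h$ to be real.

Let $B=(h(a-b))_{a,b\in A}$ and $g_t=\exp(tB)\in G^0$. Split the rows as $A\setminus T=(S\setminus T)\sqcup P$ and the columns as $S=(S\setminus T)\sqcup Q$. Then
$$
g_t[A\setminus T,S]=\begin{pmatrix}I+O(t)&O(t)\\O(t)&t\,h[P,Q]+O(t^2)\end{pmatrix}.
$$
Divide the second block of columns by $t$ and let $t\to0$. The limit is block triangular, with diagonal blocks $I$ and $h[P,Q]$, so it has rank $|S|$. Hence $g_t$ satisfies (1.1) for small $t\ne0$. ∎

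The sets $P$ and $Q$ are disjoint, and
$$
|P|-|Q|=N-|S|-|T|.\tag{5.1}
$$
If $A$ were an additive subgroup of a field, we could take $h(a)=1/a$, and $h[P,Q]$ would be a Cauchy matrix. In characteristic zero there are no nontrivial finite additive subgroups. We therefore embed $A$ in other one-dimensional groups.

### 5.2. Groups with two generators

**Proposition 5.2.** *Suppose that $A$ is generated by two elements and $r\le2$. There is an odd function $h:A\to\mathbb C$ such that $h[P,Q]$ has rank $|Q|$ for all disjoint $P,Q$ with $|P|>|Q|$. If $N$ is odd, the same holds when $|P|=|Q|$.*

*Proof.* Write $A=\mathbb Z[i]/\Lambda$ for a lattice $\Lambda\subseteq\mathbb Z[i]$, and denote a lift of $a\in A$ by $\tilde a$. There are four homomorphisms from the additive group $\mathbb Z[i]$ to $\{\pm1\}$, and only $r\le2$ of them are trivial on $\Lambda$. Choose one, $\epsilon$, that is not. Let $\Lambda_0=\Lambda\cap\ker\epsilon$, and fix $\omega\in\Lambda\setminus\Lambda_0$.

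Let $\zeta$ be the Weierstrass zeta function of $\Lambda_0$, and put
$$
s(z)=\zeta(z)-\zeta(z-\omega)+c .
$$
This function is $\Lambda_0$-periodic. Its poles are the points $\lambda\in\Lambda$, and they are simple with residue $\epsilon(\lambda)$. The function $s(z)+s(z+\omega)$ is entire and $\Lambda_0$-periodic, hence constant. We choose $c$ to make it zero, so that
$$
s(z+\lambda)=\epsilon(\lambda)s(z),\qquad\lambda\in\Lambda.\tag{5.2}
$$
Likewise, $s(z)+s(-z)$ is entire and hence constant. It changes sign under translation by $\omega$, so it vanishes, and $s$ is odd.

Define $h(0)=0$ and $h(a)=\epsilon(\tilde a)s(\tilde a)$ for $a\ne0$. By (5.2), this is a well-defined odd function on $A$.

Up to signs of rows and columns, $h[P,Q]$ is the matrix $(s(\tilde a-\tilde b))_{a\in P,b\in Q}$. Suppose that its columns are dependent. Then some function
$$
F(z)=\sum_{b\in Q}c_b\,s(z-\tilde b),
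$$
with coefficients not all zero, vanishes at every lift of every point of $P$. This function has a pole, so it is not identically zero. By (5.2), $F^2$ is $\Lambda$-periodic, and so $F$ has equally many zeros and poles on $\mathbb C/\Lambda$. It has at least $|P|$ zeros and at most $|Q|$ poles. This is a contradiction if $|P|>|Q|$.

Now let $N$ be odd and $|P|=|Q|$. The divisor of $F$ on $\mathbb C/\Lambda$ must then be
$$
D=\sum_{a\in P}(a)-\sum_{b\in Q}(b).
$$
Every point of $A$ is killed by $N$. By Abel's theorem, $ND$ is therefore the divisor of a $\Lambda$-periodic meromorphic function $\varphi$. The quotient $F^N/\varphi$ is $\Lambda_0$-periodic and has no zeros or poles, so it is a nonzero constant. But $N$ is odd, so the quotient changes sign under translation by $\omega$. This is a contradiction. ∎

### 5.3. Groups of odd prime power order

Finite subgroups of an elliptic curve have at most two generators. The torsion of a one-dimensional $p$-adic formal group is not restricted in this way. We use the following facts [11, Theorems 1 and 2].

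Let $\mathcal O$ be the ring of integers in the unramified extension of $\mathbb Q_p$ of degree $M$, and let $f(X)=pX+X^{p^M}$. For each $c\in\mathcal O$, there is a unique series $[c](X)=cX+\cdots$ in $\mathcal O[[X]]$ that commutes with $f$. There is a commutative formal group law $\Phi(X,Y)=X+Y+\cdots$ over $\mathcal O$ for which $c\mapsto[c]$ is a ring homomorphism into $\operatorname{End}\Phi$. These operations make
$$
\mathfrak m=\{z\in\overline{\mathbb Q}_p:|z|_p<1\}
$$
an $\mathcal O$-module, whose $p^\ell$-torsion is isomorphic to $\mathcal O/p^\ell\mathcal O\cong(\mathbb Z/p^\ell\mathbb Z)^M$.

**Proposition 5.3.** *Suppose that $N$ is a power of an odd prime $p$. There is an odd function $h:A\to\overline{\mathbb Q}_p$ such that $h[P,Q]$ has rank $|Q|$ for all disjoint $P,Q$ with $|P|\ge|Q|$.*

*Proof.* For large $M$ and $\ell$, there is an injective homomorphism $t:A\to(\mathfrak m,\Phi)$. Since $p$ is odd, $-X$ commutes with $f$, and so $[-1](X)=-X$. Therefore
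$$
t(-a)=-t(a),\qquad t(a-b)=\Phi(t(a),-t(b)).
$$
Put $h(0)=0$ and $h(a)=1/t(a)$ for $a\ne0$. This function is odd.

The series $\Phi(X,-Y)$ vanishes when $X=Y$, and its linear part is $X-Y$. Hence
$$
\Phi(X,-Y)=(X-Y)\,w(X,Y),
$$
where $w\in\mathcal O[[X,Y]]$ has constant term $1$ and is thus invertible.

It suffices to treat $|P|=|Q|=k\ge1$. Consider the following power series over $\mathcal O$ in $2k$ variables:
$$
\Delta=\det\Big(w(X_i,Y_j)^{-1}\prod_{l\ne j}(X_i-Y_l)\Big)_{i,j=1}^k
=\prod_{i,l}(X_i-Y_l)\cdot\det\Big(\frac1{\Phi(X_i,-Y_j)}\Big)_{i,j=1}^k.\tag{5.3}
$$
It is alternating in the $X_i$, and also in the $Y_j$. Each of its homogeneous parts is therefore divisible, as a polynomial over $\mathcal O$, by
$$
W=\prod_{i<j}(X_i-X_j)(Y_i-Y_j).
$$
The lowest part of $\Delta$ has degree $k(k-1)$ and is obtained by replacing $w$ with $1$. By Cauchy's determinant formula, it equals $\pm W$. Consequently,
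$$
\Delta=\pm W\cdot(1+\Theta),\tag{5.4}
$$
where $\Theta$ has coefficients in $\mathcal O$ and no constant term.

Substitute the points $t(a)$, $a\in P$, for the $X_i$, and the points $t(b)$, $b\in Q$, for the $Y_j$. These points lie in a finite extension of $\mathbb Q_p$ and have absolute value less than one. Hence all the series converge, and $|\Theta|_p<1$. The points are distinct, so $W\ne0$. By (5.4) we have $\Delta\ne0$, and (5.3) gives $\det h[P,Q]\ne0$. ∎

### 5.4. Proof of Theorem 2.1

The upper bounds, and the failure for $K\ge N/\max(2,r)$, were established in Section 4.2. It remains to prove the lower bound in (2.1), which implies transversality for all smaller $K$.

If $r\ge4$, this is Proposition 4.7. Suppose that $r\le2$. A $2$-group with $r\le2$ is cyclic. Thus $A$ either has two generators or has odd prime power order.

Let $|S|+|T|\le N$ if $N$ is odd, and let $|S|+|T|<N$ if $N$ is even. By (5.1), Proposition 5.2 or 5.3 supplies the function required in Lemma 5.1. Hence every such pair satisfies (1.1) for generic $g\in G^0$.

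Since $r\le2$, every component of $G$ has the form $\pm\tau_cG^0$. Indeed, $-1$ changes the sign at all real characters. When $r=2$, translation by $c\notin2A$ changes the sign only at the nontrivial real character. Finally, $\pm\tau_cg$ satisfies (1.1) for $(S,T)$ if and only if $g$ satisfies it for $(S,T-c)$. This covers all components. ∎

The theorem extends the result of Oussa and Sheehan to two families of non-cyclic groups.

**Corollary 5.4.** *Suppose that $N$ is odd, and that $A$ has two generators or prime power order. For generic $v\in\mathbb R^A$, any $N$ of the $2N$ vectors $\tau_av$ and $\tau_aRv$, $a\in A$, form a basis.*

*Proof.* Assume that $\hat v$ has no zeros, and let $g\in G^0$ have multiplier $\hat v/\overline{\hat v}$. A linear relation among $\tau_av$, $a\in S$, and $\tau_bRv$, $b\in T$, has the form $x*v=y*Rv$ with $x\in L_S$ and $y\in L_T$. In the Fourier domain, this says that $y=gx$. The vectors are thus independent if and only if (1.1) holds.

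Every $g\in G^0$ arises in this way: take $\hat v$ to be the multiplier of a square root of $g$ in $G^0$. By Theorem 2.1, each of the finitely many determinants in question is therefore a nonzero polynomial in $v$. ∎

Read backwards, the same argument deduces $\mu(\mathbb Z_N)=N+1$ for odd $N$ from [14].

## 6. Higher dimensional grids of odd order

We now prove (2.2), which completes the proof of Theorem 2.2. The idea is to find a subgroup with fewer generators whose cosets all carry nearly the same share of $S$ and $T$.

Fix an odd $n$. For $j\ge3$, put
$$
\eta_j=\sum_{d\mid n,\ d>1}d^{2-j}\le3^{3-j}\eta .
$$
Let $\theta_2=1$ and $\theta_j=\theta_{j-1}-\sqrt{\eta_j}$. Since $\sum_{i\ge0}3^{-i/2}<3$, we have $\theta_j\ge1-3\sqrt\eta$. It thus suffices to prove the following.

**Proposition 6.1.** *Suppose that $A$ is generated by $j\ge2$ elements and has exponent dividing $n$. If $|S|+|T|\le\theta_jN$, then $(S,T)$ is generically transverse.*

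*Proof.* We use induction on $j$. The case $j=2$ follows from Theorem 2.1.

For $j\ge3$, expand $\phi=1_S+1_T=\sum_\chi c_\chi\chi$. The function $\phi$ takes values in $[0,2]$, so its variance satisfies $\sum_{\chi\ne1}|c_\chi|^2\le1$. The mean of $\phi$ on any coset of a subgroup $H$ is at most
$$
\theta_j+\sum_{\chi\ne1,\ \chi|_H=1}|c_\chi|.\tag{6.1}
$$

Let $H$ be generated by $j-1$ independent uniform elements of $A$. A character of order $d$ is trivial on $H$ with probability $d^{1-j}$, and there are at most $d^j$ such characters. By the Cauchy–Schwarz inequality, the expected value of the sum in (6.1) is at most
$$
\Big(\sum_{d\mid n,\ d>1}d^{\,j}\,d^{\,2-2j}\Big)^{1/2}=\sqrt{\eta_j}.
$$
We can therefore choose $H$ so that $|S\cap C|+|T\cap C|\le\theta_{j-1}|H|$ for every coset $C$.

An orthogonal convolution operator on $H$ extends to an element of $G$ that acts on each coset separately. By the induction hypothesis, a generic such operator satisfies (1.1) on every coset, and hence on $A$. Since $G=\pm G^0$, this operator and its negative give a good element in each component. ∎

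## Appendix A. Complex signals

For complex signals, $G$ is replaced by the group $(S^1)^N$ of all unimodular multipliers. We include the consequence of Arsovski's lemma [1] for completeness.

**Proposition A.1.** *For complex signals on any grid, $(S,T)$ is generically transverse if and only if $|S|+|T|\le N$.*

*Proof.* Necessity follows by counting dimensions. The torus $(S^1)^N$ is Zariski dense in the space of all complex convolution matrices. For sufficiency, it is thus enough to show that every minor of $(z_{a-b})_{a,b\in A}$ is a nonzero polynomial in the independent variables $z_a$.

Choose a variable that occurs in a given minor, say $k\ge1$ times. Its occurrences lie in distinct rows and columns. The coefficient of its $k$-th power is therefore, up to sign, the minor obtained by deleting those rows and columns. This is nonzero by induction on the order. ∎

## Appendix B. Lack of stability at linear sparsity

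The next argument looks for arithmetic structure in a large set of frequencies. It is in the spirit of Bourgain's example for the Walsh system, presented in [10].

**Proposition B.1.** *Let $\sigma,\varepsilon\in(0,1)$, and let $A=\mathbb Z_N$ with $N$ sufficiently large in terms of $\sigma$ and $\varepsilon$. For every $g\in G$, there are a set $S$ with $|S|\le\sigma N$ and a unit vector $x\in L_S$ such that $\operatorname{dist}(gx,L_S)\le\varepsilon$.*

*Proof.* Put $\delta=\varepsilon/6$, and fix an integer $L\ge4/(\sigma\delta)^2$. Partition the unit circle into finitely many arcs of length at most $\delta$. Color each frequency $0<k<N/2$ by the arc containing $g(k)$. By van der Waerden's theorem, for large $N$ there is a monochromatic progression $k_0+jd$, $0\le j<L$, with $d\ge1$.

The complex unit vector
$$
u[a]=(LN)^{-1/2}\sum_{j=0}^{L-1}e^{2\pi i(k_0+jd)a/N}
$$
satisfies $\|gu-g(k_0)u\|\le\delta$.

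Let $S$ be the set of $a$ for which $da/N$ is within $\sigma/4$ of an integer. The order $q$ of $d$ in $\mathbb Z_N$ satisfies $q\ge N/d>2(L-1)$. Hence $|S|/N\le\sigma/2+1/q\le\sigma$. Outside $S$, the geometric sum has modulus at most $2/\sigma$. Thus the part of $u$ outside $S$ has norm at most $\delta$, and the part of $gu$ outside $S$ has norm at most $2\delta$.

Since $u\perp\bar u$, the real signal $v=\sqrt2\operatorname{Re}u$ has norm one. The parts of $v$ and $gv$ outside $S$ have norms at most $\sqrt2\delta$ and $2\sqrt2\delta$, respectively. For $x=\Pi_Sv/\|\Pi_Sv\|$, we conclude that
$$
\operatorname{dist}(gx,L_S)\le\frac{3\sqrt2\,\delta}{1-\sqrt2\,\delta}\le\varepsilon. \qquad ∎
$$
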